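\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}
\usepackage{algorithm,algorithmic}

\def\va{{\bm{a}}}
\def\vg{{\bm{g}}}
\def\vm{{\bm{m}}}
\def\vp{{\bm{p}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A One-Step Convergence Proof for the\\ Adaptive Remote Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the adaptive remote stochastic gradient (ARSG) method of Y.~Chen et al.\ converges at rate $O(1/\sqrt{T})$ in non-convex settings. The proof uses one potential function, in which the adaptive step sizes carry nonnegative weights. The current step size can then be replaced by the previous one by monotonicity alone, and its correlation with the gradient noise never has to be estimated. The argument takes half a page, and its only external ingredient is the descent lemma for smooth functions. It gives the original bound for all admissible hyper-parameters, with explicit coefficients, three of the six being zero.
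\end{abstract}

\section{Introduction and related work}

Many first-order methods for training neural networks combine momentum \cite{Polyak1964} with an elementwise preconditioner \cite{Kingma2015,Reddi2018}. ARSG \cite{ARSG} is one of them. Its direction interpolates between the momentum and the current gradient, as in QHM \cite{Ma2019}, and its preconditioner is a variant of that of AMSGRAD \cite{Reddi2018}. The main convergence theorem of Y.~Chen et al.\ \cite[Theorem 2]{ARSG} states that, in dimension $d$ and with step size $\dot\alpha/\sqrt{T}$,
\begin{equation}
\min_{t\in[T]}\E\|\nabla f(\vx_t)\|^2\le
D_1\frac{\dot\alpha}{\sqrt{T}\epsilon}+\frac{D_2}{\dot\alpha\sqrt{T}}
+\frac{D_3d+D_4}{T\sqrt{\epsilon}}+(D_5d+D_6)\frac{\dot\alpha}{T^{3/2}\epsilon},
\label{Target}
\end{equation}
where $\epsilon$ initializes the preconditioner and $D_1,\dots,D_6$ do not depend on $T$, $\epsilon$ or $d$. A proof has to deal with two biases that are absent from SGD: the momentum contains old gradients, and the step size depends on the current sample. The closest analyses fall into two categories.

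The first category works with an auxiliary iterate. Following \cite{Ghadimi2015,Yang2016}, X.~Chen et al.\ \cite{Chen2019} and Zhou et al.\ \cite{Zhou2024} apply smoothness along an extrapolated sequence that cancels the momentum. The cancellation is inexact when the preconditioner changes, and the resulting estimates must be transferred back to the true iterates. In \cite[Theorem 3.1]{Chen2019}, both the $\ell_1$ increments and the squared increments of the step sizes have to be summed.

The second category stays with the true iterates. D\'efossez et al.\ \cite{Defossez2022} unroll the momentum to analyze ADAM and ADAGRAD. Alacaoglu et al.\ \cite{Alacaoglu2020} simplify the analysis of AMSGRAD by expressing the gradient through two consecutive momenta, so that cross terms telescope. Both obtain bounds of order $d\log(T)/\sqrt{T}$. Recently, Zhang et al.\ \cite[Theorem 5.3]{Zhang2026} combine a momentum identity with a bound on the total variation of the step sizes, which in their method may also increase. To remove the dependence on the current sample, they add and subtract the previous step size and estimate the difference. Their result concerns heavy ball momentum, and in that case it already has the coefficients $c+\frac12$ and $1+c$ that appear below. The arguments of \cite{Alacaoglu2020,Zhang2026} are the simplest predecessors we know, and we take the telescoping of the momentum from \cite{Alacaoglu2020}.

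Potential functions also have a history in this subject. Barakat and Bianchi use a gradient--momentum cross term to study the dynamics of ADAM \cite{Barakat2021}, and a kinetic energy weighted by the step sizes to obtain a rate up to a variance floor \cite{Barakat2020}. Wang et al.\ \cite{Wang2023} control the correlation error of ADAGRAD by the increments of an auxiliary function that contains the step size.

In this paper we shift the cross term by a constant, so that the correlation error does not arise as a separate term. Our contributions are the following:

$\bullet$ We prove (\ref{Target}) by summing a single pathwise inequality. There is no auxiliary iterate, no estimate of step size increments, no Young's inequality, no summation of geometric weights, and no terminal momentum term to absorb.

$\bullet$ The resulting bound is slightly stronger than (\ref{Target}). It controls the average over $t$, and it has $D_4=D_5=D_6=0$.

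\section{Method}

This section fixes the notation and recalls the algorithm.

\textbf{Notation}. The objective is $f:\mathbb{R}^d\to\mathbb{R}$. At the iterate $\vx_t$, the true gradient is $\vp_t=\nabla f(\vx_t)$ and the stochastic gradient is $\vg_t$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[T]=\{1,\dots,T\}$. Products, quotients, roots, maxima and inequalities of vectors are elementwise. A scalar in place of a vector stands for the vector with all entries equal to it.

Algorithm \ref{Alg} is ARSG in the setting of (\ref{Target}), that is, with constant hyper-parameters and without projection. We call $\vu_t$ the direction and $\va_t$ the effective step size. The last pass through the loop serves only the analysis, and does not affect $\vx_1,\dots,\vx_T$.

\begin{algorithm}[h]
\caption{ARSG \cite{ARSG} without projection}
\label{Alg}
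\textbf{Input}: a fixed point $\vx_1$, coefficients $\alpha,\epsilon>0$ and $\beta_1,\beta_2,\mu\in[0,1)$, budget $T$
\begin{algorithmic}[1]
\STATE $\vm_0=\vv_0=0$, \ $\hat\vv_0=\epsilon$, \ $\va_0=\alpha/\sqrt{\hat\vv_0}$.
\FOR{$t=1$ to $T$}
\STATE Observe $\vg_t$ at $\vx_t$.
\STATE $\vm_t=\beta_1\vm_{t-1}+(1-\beta_1)\vg_t$, \quad $\vu_t=(1-\mu)\vm_t+\mu\vg_t$.
\STATE $\vv_t=\beta_2\vv_{t-1}+(1-\beta_2)\vg_t^2$, \quad $\hat\vv_t=\max(\hat\vv_{t-1},\vv_t)$, \quad $\va_t=\alpha/\sqrt{\hat\vv_t}$.
\STATE $\vx_{t+1}=\vx_t-\va_t\vu_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Potential selection guided by monotonicity}

In this section, we motivate the potential used in the proof,
\begin{equation}
\Phi_t=f(\vx_{t+1})+\langle\va_t,\;K-c\,\vp_t\vm_t\rangle,
\qquad c=\frac{(1-\mu)\beta_1}{1-\beta_1},\qquad K=(1+c)G^2,
\label{Potential}
\end{equation}
where $G$ bounds the gradients. Each of the two constants removes one bias.

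Firstly, $c$ is chosen so that $\vu_t+c\vm_t=\vg_t+c\vm_{t-1}$. Thus, when $f(\vx_{t+1})$ is linearized at $\vx_t$, the direction and the new momentum merge into the fresh gradient and the old momentum. The weight of $\va_t$ in the potential becomes $K-\vp_t(\vg_t+c\vm_{t-1})$.

Then, $K$ is chosen so that this weight is nonnegative in every coordinate. Since $\va_t\le\va_{t-1}$, replacing $\va_t$ by $\va_{t-1}$ can only increase the expression. This one replacement makes the step size known before $\vg_t$ is drawn, and it also restores the step size that appears in $\Phi_{t-1}$. The same shift keeps the potential above $\inf f$. Its whole cost is the term $Kd\alpha/\sqrt{\epsilon}$ in the initial value, which takes the place of the variation estimates in earlier proofs.

\section{Convergence Analysis}

We now state the bound, using the following parts of the assumptions in \cite{ARSG,Chen2019}.

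\textbf{A1}: $f$ is differentiable, $\|\nabla f(\vx)-\nabla f(\vy)\|\le L\|\vx-\vy\|$ for all $\vx,\vy$, and $f_*=\inf f>-\infty$.

\textbf{A2}: Almost surely, $\|\vp_t\|\le G$ and $\|\vg_t\|\le G$ for $t\in[T]$.\footnote{Our $G$ is the constant $G_2$ of \cite{ARSG}, where the bounds are stated on a feasible set. With the projection omitted, they are understood to hold at the iterates, as in \cite{Chen2019}, from which the assumptions are taken. We need neither the diameter of the set nor the $\ell_1$ bound $G_1$.}

\textbf{A3}: $\E[\vg_t\mid\vg_1,\dots,\vg_{t-1}]=\vp_t$ for $t\in[T]$. In particular, this holds when the noises $\vg_t-\vp_t$ form an independent zero-mean sequence.

\medskip
\textbf{Theorem 1}. Assume A1--A3. Let $c=(1-\mu)\beta_1/(1-\beta_1)$, $\Delta=f(\vx_1)-f_*$ and $\Gamma=\max(G,\sqrt{\epsilon})$. For all $T\ge1$, $\alpha,\epsilon>0$ and $\beta_1,\beta_2,\mu\in[0,1)$, Algorithm \ref{Alg} satisfies
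\begin{equation}
\frac1T\sum_{t=1}^{T}\E\|\nabla f(\vx_t)\|^2\le
\Gamma\left(\Big(c+\frac12\Big)\frac{LG^2\alpha}{\epsilon}+\frac{\Delta}{\alpha T}+\frac{(1+c)G^2d}{T\sqrt{\epsilon}}\right).
\label{Bound}
\end{equation}

Theorem 1 contains the bound (\ref{Target}). Indeed, ARSG is specified in \cite{ARSG} with $0<\epsilon\ll1$, and every $\epsilon\le1$ gives $\Gamma\le\Gamma_1=\max(G,1)$. Setting $\alpha=\dot\alpha/\sqrt{T}$ and bounding the minimum by the average, we obtain (\ref{Target}) with
\[
D_1=\Gamma_1\big(c+\tfrac12\big)LG^2,\qquad D_2=\Gamma_1\Delta,\qquad D_3=\Gamma_1(1+c)G^2,\qquad D_4=D_5=D_6=0.
\]
None of these coefficients involves $T$, $\epsilon$ or $d$. No upper bound on $\dot\alpha$ and no relation between $\beta_1$ and $\beta_2$ is required. The momentum coefficient and the observation factor $\mu$ enter only through $c$, so the bound is nonincreasing in $\mu$.

The complete proof follows the references, in the supplementary materials.

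\section{Conclusions}

We have proved the non-convex convergence bound of ARSG with the same structure as the usual proof for SGD: one descent inequality, one conditional expectation and one telescoping sum. Momentum is handled by a cross term, and adaptivity by a shift that makes the weights of the step sizes nonnegative. The separate results of \cite{ARSG} on quadratic problems and on strongly convex regret are not treated here.

\section*{Supplementary materials: proof of Theorem 1}

Put $\vx_0=\vx_1$ and $s=\alpha G/\sqrt{\epsilon}$. The vectors $\vm_t$ and $\vu_t$ are convex combinations of $0,\vg_1,\dots,\vg_t$, so their norms are at most $G$. Likewise $\vv_t\le G^2$, and hence
\[
\alpha/\Gamma\le\va_t\le\va_{t-1}\le\alpha/\sqrt{\epsilon}.
\]
In particular, $\|\vx_{t+1}-\vx_t\|\le s$ and $\|\va_t\vm_t\|\le s$ for $0\le t\le T$. Both $\vg_t-\vu_t$ and $c(\vm_t-\vm_{t-1})$ equal $(1-\mu)\beta_1(\vg_t-\vm_{t-1})$, so
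\begin{equation}
\vu_t+c\vm_t=\vg_t+c\vm_{t-1}.
\label{Identity}
\end{equation}

Let $K=(1+c)G^2$ and $\Phi_t=f(\vx_{t+1})+\langle\va_t,K-c\,\vp_t\vm_t\rangle$ for $0\le t\le T$. For $t\in[T]$, almost surely,
\begin{align}
\Phi_t
&\le f(\vx_t)+\big\langle\va_t,\;K-\vp_t(\vg_t+c\vm_{t-1})\big\rangle+\tfrac12Ls^2
\label{Step1}\\
&\le f(\vx_t)+\big\langle\va_{t-1},\;K-\vp_t(\vg_t+c\vm_{t-1})\big\rangle+\tfrac12Ls^2
\label{Step2}\\
&\le \Phi_{t-1}-\langle\va_{t-1},\vp_t\vg_t\rangle+\big(c+\tfrac12\big)Ls^2.
\label{Step3}
\end{align}
Here (\ref{Step1}) is the descent lemma $f(\vx_{t+1})\le f(\vx_t)-\langle\va_t,\vp_t\vu_t\rangle+\frac L2\|\vx_{t+1}-\vx_t\|^2$, followed by (\ref{Identity}). Inequality (\ref{Step2}) holds because $\va_t\le\va_{t-1}$ and every entry of $\vp_t(\vg_t+c\vm_{t-1})$ is at most $K$. In (\ref{Step3}) we replace $\vp_t\vm_{t-1}$ by $\vp_{t-1}\vm_{t-1}$, which costs $c\langle\va_{t-1}\vm_{t-1},\vp_{t-1}-\vp_t\rangle\le cLs^2$ by A1.

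All these random variables are bounded. Since $\va_{t-1}$ and $\vp_t$ are determined by $\vg_1,\dots,\vg_{t-1}$, A3 gives
\[
\E\langle\va_{t-1},\vp_t\vg_t\rangle=\E\langle\va_{t-1},\vp_t^2\rangle\ge\frac{\alpha}{\Gamma}\,\E\|\vp_t\|^2 .
\]
Moreover, $\Phi_0=f(\vx_1)+Kd\alpha/\sqrt{\epsilon}$, and $\Phi_T\ge f_*$ because $c\,\vp_T\vm_T\le K$. Taking expectations in (\ref{Step3}) and summing over $t\in[T]$, we obtain
\[
\frac{\alpha}{\Gamma}\sum_{t=1}^T\E\|\vp_t\|^2\le\Delta+\frac{Kd\alpha}{\sqrt{\epsilon}}+T\Big(c+\frac12\Big)\frac{L\alpha^2G^2}{\epsilon}.
\]
Multiplying by $\Gamma/(\alpha T)$ gives (\ref{Bound}). \hfill$\square$

\end{document}
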